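# PARALLEL MINIMIZATION OF A STRICTLY CONVEX QUADRATIC FUNCTION: THE EXACT TRADE-OFF BETWEEN ROUNDS AND LINE SEARCHES FOR RANDOMIZED METHODS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Nongradient methods of conjugate directions obtain their information by minimizing along lines. On a parallel computer such a method has two costs: the total number of linear minimizations (exact line searches), and the number of successive rounds into which they are grouped. Let us consider the function

$$f(x)=(Ax,x)-2(b,x)+c,\qquad x\in\mathbb R^n,\tag{1}$$

where $A$ is symmetric and positive definite and the coefficients are unknown. The linear minimization from a point $x$ in a direction $v\ne0$ returns the steplength

$$t=\frac{(b-Ax,v)}{(Av,v)} .\tag{2}$$

The methods of Powell [1] and of Chazan and Miranker [2] use about $n^2$ linear minimizations for (1). Smith's method, described in [3], uses $n(n+1)/2$. Sloboda [4, Theorems 2 and 3] gave a parallel method which reaches the minimizer by $n(n+1)/2$ linear minimizations in $n$ rounds. He also gave a reduced form of it for band matrices [4, Theorem 5].

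Lower bounds are known for other kinds of information. For quadratic functions and high accuracy, Braverman, Hazan, Simchowitz and Woodworth [5] showed that the number of gradients must be essentially of order $n$. Dorn et al. [6] showed that the number of function values must be of order $n^2$. These bounds concern orders of magnitude. We know of no earlier result that determines the number of linear minimizations in terms of the number of rounds.

By a *method with $r$ rounds* we mean the following. In each round the method chooses finitely many pairs $(x,v)$, using the answers of the preceding rounds, and receives the numbers (2). After the last round it outputs a point. The method may use a random seed independent of $f$, and its rules are arbitrary Borel functions of the seed and the answers. Arithmetic is exact, and a bound on the number of linear minimizations has to hold in every run. Let $N(n,r)$ be the least number of linear minimizations with which such a method finds the exact minimizer of every function (1) with probability one. Put

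$$D_n=n(n+3)/2 .$$

In this paper we prove that

$$N(n,r)=D_n-r=\frac{n(n+1)}2+(n-r),\qquad r=1,2,\dots,n .\tag{3}$$

Thus the $n$ rounds of [4] can be reduced to any smaller positive number, and *every round saved costs exactly one linear minimization*.

The upper bound (Theorem 1) is elementary. It is attained without randomization if $r\ge2\lfloor\log_2n\rfloor+1$, and with one additional linear minimization if $r\ge2$ (Theorem 2). The main result is the lower bound (Theorem 3): with fewer than $D_n-r$ linear minimizations, the probability of success is arbitrarily small on suitable functions (1). Here no bound is imposed on the condition number of $A$. Finally, we determine the exact cost of randomized methods with one round for every sparsity pattern (Theorem 4).

Some ingredients come from earlier work. The reduction step below is the parallel subspace construction of [1, 3, 4]. The recovery of a quadratic function up to a factor from ratios of its coefficients also appears in preference elicitation [7]. Random Gram matrices serve as hard examples in [5, 6], and [6] uses the conditional distribution on the affine space consistent with the answers. The notion called regularity below is the primal nondegeneracy of semidefinite programming [8].

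## MATHEMATICAL DESCRIPTION OF THE ALGORITHM

Let $e_1,\dots,e_n$ be the coordinate vectors, and let us denote

$$\beta_i=b_i/a_{ii},\qquad \gamma_{ij}=a_{ij}/a_{ii}\quad(i<j).$$

The minimization in the direction $e_i$ returns $\beta_i$ when started from the origin, and $\beta_i-\gamma_{ij}$ when started from $e_j$. Each of these quantities therefore costs one linear minimization. One more minimization compares the scales of two rows.

**Lemma 1.** *Let $i<j$, and let $t$ be the result of the minimization from $\zeta e_i$ in the direction $\theta e_i+e_j$. Put*

$$\Delta=(\theta+\gamma_{ij})\zeta+\theta(\theta+2\gamma_{ij})\beta_j-\theta\beta_i .$$

*If $\Delta\ne0$, then $t\ne\beta_j$ and*

$$\frac{a_{jj}}{a_{ii}}=\frac{\Delta}{\beta_j-t}-\theta(\theta+2\gamma_{ij}).\tag{4}$$

Proof. For $v=\theta e_i+e_j$ we have $(Av,v)=a_{ii}\theta(\theta+2\gamma_{ij})+a_{jj}$, and (2) gives $\beta_j-t=a_{ii}\Delta/(Av,v)$. ∎

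We call this minimization a *link* between $i$ and $j$. For every $f$, the polynomial $\Delta(\theta,\zeta)$ contains the term $\theta\zeta$. Hence $\Delta\neq0$ with probability one if $\theta,\zeta$ are independent standard normal variables. We then speak of a *random link*. If $\beta_i,\beta_j,\gamma_{ij}$ are known from an earlier round, a link with $\Delta\ne0$ can be chosen deterministically.

**Definition.** The algorithm keeps an affine subspace containing the minimizer, initially $\mathbb R^n$. Let $m$ be its dimension. We choose coordinates in it and use the notation (1) for the restriction of $f$. There are two kinds of step, each taking one round.

*Reduction step.* Determine $\beta_1,\gamma_{12},\dots,\gamma_{1m}$, and pass to the hyperplane

$$x_1+\gamma_{12}x_2+\dots+\gamma_{1m}x_m=\beta_1 .$$

*Final step.* Determine all $\beta_i$ and all $\gamma_{ij}$, $i<j$. In the same round perform random links between $1$ and $j$ for $j=2,\dots,m$. Compute $A/a_{11}$ and $b/a_{11}$ by (4), and solve $Ax=b$.

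The algorithm with $r$ rounds consists of $r-1$ reduction steps followed by the final step.

**Theorem 1.** *Let $1\le r\le n$. The algorithm with $r$ rounds uses $D_n-r$ linear minimizations and finds the minimizer of every function (1) with probability one.*

Proof. The hyperplane of the reduction step is given by the first equation of $Ax=b$, so it contains the minimizer. By Lemma 1, the final step succeeds with probability one. A reduction step costs $m=D_m-D_{m-1}-1$ minimizations, and the final step costs $m(m+1)/2+m-1=D_m-1$. The sum is $D_n-r$. ∎

**Theorem 2.** *Let $2\le r\le n$. There is a deterministic method with $r$ rounds which minimizes every function (1) by at most $D_n-r+1$ linear minimizations. If also $r\ge2\lfloor\log_2n\rfloor+1$, then $D_n-r$ linear minimizations suffice.*

Proof. For the first assertion, perform $r-2$ reduction steps. Divide the final step into two rounds, and choose the links deterministically in the second.

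For the second assertion we construct a *double step*. It takes two rounds and reduces the dimension from $m$ to any $m'$ with $\lfloor m/2\rfloor\le m'\le m-2$. Put $d=m-m'-1$, so that $1\le d<m-d$.

In the first round, determine $\beta_i$ and $\gamma_{ij}$ for $i\le d$, $j>i$. Since $d<m-d$, we can compute a nonzero vector $u\in\operatorname{span}(e_{d+1},\dots,e_m)$ such that

$$\sum_{j>d}\gamma_{ij}u_j=0,\qquad i=1,\dots,d .$$

This vector is conjugate to $e_1,\dots,e_d$.

In the second round, link $1$ deterministically with $2,\dots,d$. This gives the first $d$ equations of $Ax=b$. In the same round, minimize in the direction $u$ from the origin and from $m'$ vectors which complete $u$ to a basis of $\operatorname{span}(e_{d+1},\dots,e_m)$. We then know $(b,u)/(Au,u)$. We also know the linear form $(A\,\cdot,u)/(Au,u)$ on a basis of $\mathbb R^m$, because it vanishes at $e_1,\dots,e_d$ and equals one at $u$. Thus the equation $(Ax-b,u)=0$ is known.

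These $d+1$ equations are independent and define an affine subspace of dimension $m'$ containing the minimizer. The cost of the double step is

$$\sum_{j=m'+1}^{m}j+(d-1)=D_m-D_{m'}-2 .$$

Now use induction on $n$. If $r=n$, perform $n$ reduction steps. Otherwise $3\le r<n$, and we perform a double step to the dimension $n'=\max(\lfloor n/2\rfloor,r-2)$. If $n'=r-2$, finish by reduction steps. If not, then $2\lfloor\log_2n'\rfloor+1\le r-2<n'$, and the induction hypothesis applies. In each case the total is $D_n-r$. ∎

## THE LEAST NUMBER OF LINEAR MINIMIZATIONS

We prove the lower bound for a larger class of methods. Let $V=\mathbb R^{n+1}$. A point $x$ is represented by $\hat x=(x,1)$, and a direction $v$ by $(v,0)$, again written $v$. We identify polynomials of degree at most two with symmetric bilinear forms on $V$, so that

$$f(\hat x,\hat x)=f(x),\qquad f(\hat x,v)=(Ax-b,v),\qquad f(v,v)=(Av,v).$$

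These forms make up a space $Q$ of dimension $D_n+1$.

**Definition.** A *question* is a pair $(p,q)$, where $p$ is a linear functional on $Q$, and either $q\equiv1$ or $q(f)=f(v,v)$ for a nonzero direction $v$. Its answer is $p(f)/q(f)$.

An *$(N,r)$-method* makes $2N$ moves and then outputs a point. An odd move announces a list, possibly empty, of at most $N$ nonzero directions. An even move asks a question whose direction, if it has one, has already been announced. At most $r$ announcements are nonempty. The moves and the output are Borel functions of a random seed and of all previous answers.

A method with $r$ rounds and at most $N$ linear minimizations gives an $(N,r)$-method, which announces the directions at the beginning of each round. An $(N,r)$-method may, in addition, choose its starting points sequentially and ask for function values or directional derivatives.

**Theorem 3.** *Let $1\le r\le n$ and $N<D_n-r$. For every $(N,r)$-method and every $\delta>0$ there is a function (1) whose exact minimizer the method finds with probability less than $\delta$.*

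The idea is to run the method on a semidefinite form, beginning with the zero form, and to add a small square whenever a move is degenerate. We follow the dimension of the space of those perturbations which preserve both the answers and the kernel. Our bound on this dimension grows by one at a nonempty announcement and does not grow at a question. The proof needs three lemmas.

Until the end of Lemma 4 the seed is fixed. A sequence of answers $t=(t_1,\dots,t_i)$ determines the questions $(p_j,q_j)$ and the affine space

$$L(t)=\{f\in Q:\ p_j(f)=t_jq_j(f),\ j=1,\dots,i\}.$$

When $L(t)$ is nonempty, let $K(t)$ be the linear space parallel to it.

We may assume that no function $p_{i+1}-\tau q_{i+1}$, $\tau\in\mathbb R$, vanishes identically on a nonempty $L(t)$. Indeed, suppose that one does and that $t$ arises from a function (1). Then the next answer is known in advance. The method can compute it, ask instead for a coefficient of $f$ which is not constant on $L(t)$, and ignore the reply. After sequences $t$ which arise from no function (1), we let the method make empty announcements and ask for such coefficients. These changes preserve measurability. Consequently, whenever $L(t)\neq\emptyset$,

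$$\dim K(t)=D_n+1-i\ge r+2 .\tag{5}$$

For a subspace $W\subset V$, we write $B|W$ for the restriction of a form $B$ to $W\times W$. We write $BW=0$ if $W$ lies in the kernel of $B$.

**Definition.** A pair of linear subspaces $K\subset Q$, $W\subset V$ is *regular* if every symmetric form on $W$ equals $B|W$ for some $B\in K$. It is *$k$-regular* if, in addition,

$$\dim\{B\in K:\ BW=0\}\le k .$$

Both conditions are lower bounds on ranks of linear maps. They therefore persist under small changes of $K$ and $W$ which preserve their dimensions. Regularity also persists when $W$ is replaced by a subspace.

In the next two lemmas, $L\subset Q$ is an affine space parallel to $K$, and $C\in L$ is a positive semidefinite form with kernel $W$.

**Lemma 2.** *Let $(K,W)$ be $r$-regular, let $\dim K\ge r+2$, and let $W$ contain a vector $\hat y$, $y\in\mathbb R^n$. Then the members of $L$ have no common stationary point.*

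Proof. Suppose that $x$ is such a point. Then $B(\hat x,v)=0$ for every direction $v$ and every $B$ in $L$ or in $K$. Writing $\hat y=\hat x+v$, we obtain $0=C(\hat x,\hat x)+C(v,v)$. Hence $\hat x\in W$.

If $W$ contained a nonzero direction $v$, the identity $B(\hat x,v)=0$ on $K$ would contradict regularity. So $W$ is spanned by $\hat x$. Every $B\in K$ with $B(\hat x,\hat x)=0$ now satisfies $BW=0$. These forms make up a space of dimension at least $r+1$, a contradiction. ∎

The positive semidefinite forms of rank $\rho$ make up an analytic manifold $M_\rho$. If $C\in M_\rho$, the tangent space at $C$ is $\{B:B|W=0\}$. Thus $(K,W)$ is regular exactly when $L$ is transversal to $M_\rho$ at $C$. In that case $L\cap M_\rho$ is, near $C$, an analytic manifold $Y$ with tangent space

$$T=\{B\in K:\ B|W=0\}.$$

For a linear form $\ell\in V^*$ we put $W_\ell=W\cap\ker\ell$.

**Lemma 3.** *Let $(K,W)$ be $k$-regular.*

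(a) *If $v\ne0$ and $f(v,v)=0$ for all $f\in Y$ near $C$, then $(K,W_\ell)$ is $(k+1)$-regular for almost all $\ell$.*

*Further, let $\varphi$ be an affine function on $Q$ which vanishes at $C$ and whose linear part $\varphi^0$ is not identically zero on $K$. Put $K'=K\cap\ker\varphi^0$.*

(b) *If $\varphi^0$ is not identically zero on $T$, then $(K',W)$ is $k$-regular.*

(c) *If $\varphi$ vanishes on $Y$ near $C$, then $(K',W_\ell)$ is $k$-regular for almost all $\ell$.*

Proof. Observe first that if $\ell$ is not identically zero on $W$ and $BW_\ell=0$, then

$$B|W=\lambda\,\ell^2|W\tag{6}$$

for a number $\lambda$ depending linearly on $B$.

(a) By semidefiniteness, $v$ lies in the kernel of every $f\in Y$ near $C$. Hence $v\in W$, and differentiation shows that $v$ lies in the kernel of every $B\in T$. Let $\ell(v)\ne0$, so that $W=W_\ell+\mathbb Rv$. If $B\in K$, $BW_\ell=0$ and $\lambda=0$ in (6), then $B\in T$, and therefore $BW=0$. The condition $\lambda=0$ has codimension at most one, which proves (a).

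(b) Any $B\in K$ can be brought into $K'$ by adding an element of $T$, and this does not change $B|W$. So $(K',W)$ is regular. The dimension bound follows from $K'\subset K$.

(c) Here $\varphi^0$ vanishes on $T$. Thus $\varphi^0(B)=\xi(B|W)$ for $B\in K$, where $\xi$ is a nonzero linear functional on the symmetric forms on $W$. Squares span these forms, so $\xi(\ell^2|W)\ne0$ for almost all $\ell$. Fix such an $\ell$.

A symmetric form on $W_\ell$ can be extended to $W$ and then brought into $\ker\xi$ by adding a multiple of $\ell^2|W$. The result is the restriction of an element of $K$, which necessarily lies in $K'$. Hence $(K',W_\ell)$ is regular.

It remains to show that $B\in K'$ and $BW_\ell=0$ imply $BW=0$. Applying $\xi$ to (6) gives $\lambda=0$, so $B\in T$. With respect to a decomposition $V=U\oplus W$ we have

$$C=\begin{pmatrix}H&0\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}B_0&z\ell^T\\ \ell z^T&0\end{pmatrix},$$

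where $H$ is positive definite and $\ell$ stands for its restriction to $W$. If $U=0$, there is nothing more to prove. Otherwise take a curve

$$C+\eta B+\eta^2B_2+O(\eta^3)$$

in $Y$. Then $B_2\in K$ and $\varphi^0(B_2)=0$. The rank is constant along the curve, so the Schur complement of the upper left block vanishes. Its coefficient of $\eta^2$ gives

$$B_2|W=(H^{-1}z,z)\,\ell^2|W .$$

Applying $\xi$, we obtain $(H^{-1}z,z)=0$. Hence $z=0$ and $BW=0$. ∎

We now construct the hard functions. Let $X=(\ell_1,\dots,\ell_{n+1})$ consist of independent standard normal linear forms on $V$, and let $\psi$ be its density. We restrict $X$ to the open set $\Omega$, of probability one, on which $\ell_1,\dots,\ell_{n+1}$ are linearly independent and the restrictions of $\ell_1,\dots,\ell_n$ to the directions are linearly independent. For positive numbers $\varepsilon_j$, to be chosen later, put

$$C_\rho=\sum_{j=1}^{\rho}\varepsilon_j\ell_j^2,\qquad \rho=0,1,\dots,n+1 .$$

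The map $X\mapsto C_\rho$ is a submersion into $M_\rho$. The kernel of $C_\rho$ is $\bigcap_{j\le\rho}\ker\ell_j$. It depends continuously on $X$, does not depend on the $\varepsilon_j$, and contains a vector $\hat y$ if $\rho\le n$.

We need the distribution of $X$ given the answers. Let $g:\Omega\to Q$ be a polynomial map and let $t\in\mathbb R^i$. Put $h_j=(p_j-t_jq_j)\circ g$. Let $Z_g(t)$ be the manifold of those $X$ at which $h_j=0$ and $q_j(g(X))>0$ for all $j\le i$, and $\nabla h_1,\dots,\nabla h_i$ are independent. For $X\in Z_g(t)$, the first $i$ answers on $g(X)$ are $t$. For every Borel set $E\subset\Omega$,

$$P\Big(E\cap\bigcup_{t\in\mathbb R^i}Z_g(t)\Big)=\int_{\mathbb R^i}dt\int_{E\cap Z_g(t)}w_g\,dS,\qquad w_g=\frac{\psi\,\prod_{j\le i}q_j\circ g}{|\nabla h_1\wedge\dots\wedge\nabla h_i|},\tag{7}$$

where $dS$ is surface measure.

Formula (7) is trivial for $i=0$. To pass from $i$ to $i+1$, fix $t$; this fixes the next question. Apply the coarea formula [9, 3.2.22] to $(p_{i+1}/q_{i+1})\circ g$ on the part of $Z_g(t)$ where its denominator is positive and its tangential gradient is nonzero. On the level $t_{i+1}$, this gradient has length

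$$\frac{|\nabla h_1\wedge\dots\wedge\nabla h_{i+1}|}{(q_{i+1}\circ g)\,|\nabla h_1\wedge\dots\wedge\nabla h_i|},$$

which gives (7) for $i+1$. The rules of the method are never differentiated in this argument.

Let $Y_\rho(t)$ be the manifold of those $C\in L(t)\cap M_\rho$ for which $q_j(C)>0$, $j\le i$, and $(K(t),\ker C)$ is regular. By (5) and transversality,

$$Z_{C_\rho}(t)=\{X\in\Omega:\ C_\rho(X)\in Y_\rho(t)\}.$$

The map $X\mapsto C_\rho$ from this manifold to $Y_\rho(t)$ is a submersion. For $\rho\le n$, so is the map $X\mapsto(C_\rho,\ell_{\rho+1})$ to $Y_\rho(t)\times V^*$. Under both maps, preimages of null sets are null.

**Definition.** Run the method on a positive semidefinite form $C$, stopping if a direction with $C(v,v)=0$ is announced. We say that $C$ *passes* $s$ moves if no such direction occurs in the first $s$ moves. Let $t$ be the answers received in these moves and $k$ the number of nonempty announcements among them. Consider the following properties.

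$(G_s)$ The form $C$ passes $s$ moves, and $(K(t),\ker C)$ is $k$-regular.

$(U)$ The form $C$ passes all $2N$ moves, $(K(t),\ker C)$ is regular, and the members of $L(t)$ have no common stationary point.

We call $C$ *resistant* if it has $(U)$ or one of $(G_0),\dots,(G_{2N})$.

The form $C_0=0$ has $(G_0)$. For $C_\rho$ with $\rho\le n$, the property $(G_{2N})$ implies $(U)$, by (5) and Lemma 2. The form $C_{n+1}$ has zero kernel, so by (5) it has no property $(G_s)$. It is therefore resistant only if it has $(U)$.

**Lemma 4.** *Fix $\rho\le n$ and $\varepsilon_1,\dots,\varepsilon_\rho>0$, and put $f_\varepsilon=C_\rho+\varepsilon\ell_{\rho+1}^2$. Then*

$$\liminf_{\varepsilon\downarrow0}P(f_\varepsilon\text{ is resistant})\ge P(C_\rho\text{ is resistant}).$$

Proof. Divide the event on the right into disjoint Borel sets $E_0,\dots,E_{2N}$ as follows. On $E_{2N}$, the form $C_\rho$ has $(U)$. On $E_s$, $s<2N$, it does not have $(U)$, and $s$ is the largest index for which it has $(G_s)$.

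Fix $s$, put $i=\lfloor s/2\rfloor$, and write $Z_\varepsilon(t)$, $w_\varepsilon$ for the objects in (7) with $g=f_\varepsilon$. The set $E_s$ is contained in $\bigcup_{t\in\mathbb R^i}Z_0(t)$. Fix $t$ as well. This fixes the first $s$ moves, the number $k$, and the next move if there is one.

Call $X\in Z_0(t)$ *stable* if $f_\varepsilon(X')$ is resistant whenever $\varepsilon>0$, $X'\in Z_\varepsilon(t)$, and $(X',\varepsilon)$ is sufficiently close to $(X,0)$. We first show that almost every $X\in E_s\cap Z_0(t)$ is stable.

Write $C=C_\rho(X)$, $W=\ker C$, $\ell=\ell_{\rho+1}$, $K=K(t)$ and $Y=Y_\rho(t)$. For $(X',\varepsilon)$ as above, the form $f_\varepsilon(X')$ gives the answers $t$, passes $s$ moves by continuity, and has kernel close to $W_\ell$ and of the same dimension. We use the fact that an analytic function vanishes identically near almost every point of its zero set. There are three cases.

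(i) *$s=2N$.* The pair $(K,W_\ell)$ is regular, and so are nearby pairs. The space $L(t)$ is unchanged. Hence $f_\varepsilon(X')$ has $(U)$.

(ii) *The next move is an announcement.* Since $C$ does not have $(G_{s+1})$, the list contains a direction $v$ with $C(v,v)=0$. Outside a null set of $X$, the function $f\mapsto f(v,v)$ vanishes on $Y$ near $C$. By Lemma 3(a), outside another null set, $(K,W_\ell)$ is $(k+1)$-regular and $\ell$ is nonzero on all directions of the list. For each such direction $u$,

$$f_\varepsilon(X')(u,u)\ge\varepsilon\,\ell'_{\rho+1}(u)^2>0 .$$

The announcement is nonempty, so $f_\varepsilon(X')$ has $(G_{s+1})$.

(iii) *The next move is a question $(p,q)$.* We have $q(C)>0$, because $C$ passes $s$ moves. Put $\tau=p(C)/q(C)$ and $\varphi=p-\tau q$. By our normalization, $\varphi^0$ is not identically zero on $K$. Since $C$ does not have $(G_{s+1})$, Lemma 3(b) shows that $\varphi^0$ vanishes on $T$. Thus $C$ is a critical point of $p/q$ on $Y$.

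Outside a null set of $X$, the function $p/q$ is therefore constant on $Y$ near $C$. By Lemma 3(c), outside another null set, $(K(t,\tau),W_\ell)$ is $k$-regular. The answer $\tau'$ on $f_\varepsilon(X')$ is close to $\tau$, so the hyperplane $K(t,\tau')$ of $K$ is close to $K(t,\tau)$. Hence $f_\varepsilon(X')$ has $(G_{s+1})$.

This proves the assertion on stability. Let $R_\varepsilon$ be the event that $f_\varepsilon$ is resistant. Choose compact sets $F_s\subset E_s$ and pairwise disjoint open sets $O_s$ with $F_s\subset O_s\subset\Omega$. For every $t$,

$$\liminf_{\varepsilon\downarrow0}\int_{R_\varepsilon\cap O_s\cap Z_\varepsilon(t)}w_\varepsilon\,dS\ \ge\ \int_{F_s\cap Z_0(t)}w_0\,dS .\tag{8}$$

To see this, take a compact set of stable points in $F_s\cap Z_0(t)$. Take a continuous function $0\le\chi\le1$ which equals one on this set and has compact support in a sufficiently small neighbourhood of it in $O_s$. For small $\varepsilon>0$, all points of $Z_\varepsilon(t)$ in the support of $\chi$ belong to $R_\varepsilon$. The implicit function theorem and a partition of unity give

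$$\int_{Z_\varepsilon(t)}\chi w_\varepsilon\,dS\to\int_{Z_0(t)}\chi w_0\,dS .$$

Such compact sets exhaust $F_s\cap Z_0(t)$ up to a null set, and (8) follows.

By (7), (8) and Fatou's lemma, $\liminf P(R_\varepsilon\cap O_s)\ge P(F_s)$. It remains to sum over $s$ and to let $P(F_s)$ approach $P(E_s)$. ∎

Proof of Theorem 3. Let the seed be random and independent of $X$. By Fatou's lemma, Lemma 4 also holds for the joint probability. The form $C_0$ is always resistant. We can therefore choose $\varepsilon_1,\dots,\varepsilon_{n+1}$ successively so that the probability of resistance decreases by less than $\delta/(n+1)$ at each step. Then the positive definite form $C_{n+1}$ has $(U)$ with probability greater than $1-\delta$.

Fix a seed and a complete sequence of answers $t$ for which the members of $L(t)$ have no common stationary point. The output $x$ is then fixed. The members of $L(t)$ that are stationary at $x$ lie in a proper affine subspace of $L(t)$. They form a null set in $Y_{n+1}(t)$, which is open in $L(t)$, so their preimage in $Z_{C_{n+1}}(t)$ is null.

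By (7), the event that $C_{n+1}$ has $(U)$ and the output is its minimizer has probability zero. The probability of success, averaged over $X$, is thus less than $\delta$. Some value of $X$ gives the required function. ∎

Theorems 1 and 3 prove (3).

## SPARSE MATRICES

Let $G$ be a known graph on $\{1,\dots,n\}$ with $\nu$ edges and $\kappa$ connected components. We say that $f$ has the *pattern* $G$ if $a_{ij}=0$ whenever $i\ne j$ and $ij$ is not an edge. For a band pattern, the reduced algorithm of [4] uses $n+\nu$ linear minimizations in $n$ rounds. The next theorem applies to every pattern.

**Theorem 4.** *Every function (1) with the pattern $G$ can be minimized by $2n+\nu-\kappa$ linear minimizations, either in one round with probability one, or in two rounds deterministically. A method with one round and fewer linear minimizations has probability zero of finding the exact minimizer, for almost every function (1) with this pattern.*

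Proof. Determine all $\beta_i$, and $\gamma_{ij}$ for all edges. Perform a link on each of the $n-\kappa$ edges of a spanning forest, either randomly in the same round or deterministically in a second round. By Lemma 1, the part of $Ax=b$ belonging to each component is then known up to a positive factor. This proves the first assertion.

For the second assertion it suffices, by Fubini's theorem, to treat a fixed seed, and hence fixed lines $y_i+\mathbb Rv_i$, $i=1,\dots,N$. The constant term of $f$ plays no part. Let $Q_G$ be the space of polynomials of degree at most two with the pattern $G$ and without constant term. Its dimension is $2n+\nu$. Suppose that the method succeeds on a set of positive measure in the open cone of strictly convex members of $Q_G$.

The answers $t_i$ and the minimizer $x^*$ are analytic on this cone. Let $m$ be the maximal rank of $dt_1,\dots,dt_N$. After renumbering, $dt_1,\dots,dt_m$ are independent outside a closed null set. Hence there is a box with analytic coordinates $(t,u)$, $t=(t_1,\dots,t_m)$, in which the method succeeds on a set of positive measure. In this box all answers, and so the output, depend on $t$ only. By Fubini's theorem and analyticity, $\partial x^*/\partial u$ vanishes on a set of positive measure, and therefore throughout the box. Thus $x^*=\Phi(t)$ with $\Phi$ analytic.

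Put $\Phi_i=\partial\Phi/\partial t_i$, and for $g\in Q_G$ put

$$\varphi_i(g)=(\nabla g(y_i+t_iv_i),v_i).$$

Differentiation at $f$ in the direction $g$ gives

$$dt_i(g)=-\frac{\varphi_i(g)}{2(Av_i,v_i)},\qquad dx^*(g)=-\tfrac12A^{-1}\nabla g(x^*).$$

Consequently

$$\nabla g(\Phi)=\sum_{i=1}^m\varphi_i(g)\,z_i,\qquad z_i=\frac{A\Phi_i}{(Av_i,v_i)} .\tag{9}$$

The functionals $\varphi_1,\dots,\varphi_m$ are independent, so (9) shows that the $z_i$ depend on $t$ only. Taking $g$ linear shows that the $\Phi_i$ span $\mathbb R^n$.

Let $K=\bigcap_{i\le m}\ker\varphi_i$. We shall prove $\dim K\le\kappa$. If $g\in K$ has the matrix $B$, then $f+\eta g$ has the same $t$ as $f$ for small $\eta$. From (9),

$$B\Phi_i=\mu_i(g)A\Phi_i,\qquad \mu_i(g)=\frac{(Bv_i,v_i)}{(Av_i,v_i)} .\tag{10}$$

Write $i\sim j$ if $\mu_i=\mu_j$ on $K$. Inequivalence persists under small changes of $f$. Choose $f$ in the box with the largest number of inequivalent pairs; then the classes are constant near $f$.

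For $i\not\sim j$, (10) and the symmetry of $B$ give $(A\Phi_i,\Phi_j)=0$. By (9), for every $g\in Q_G$,

$$\frac{\partial}{\partial t_i}\,g(\Phi)=\sum_{k\sim i}(\Phi_i,z_k)\,\varphi_k(g).$$

Each $\varphi_k$ depends only on $t_k$. For $i\not\sim j$, the functional $g\mapsto\partial^2g(\Phi)/\partial t_i\partial t_j$ therefore lies in the span of the $\varphi_k$ with $k\sim i$. By symmetry it also lies in the span of those with $k\sim j$. Hence it is zero. Apply this to the coordinate functions and to $g=x_\alpha x_\omega$, where $\alpha=\omega$ or $\alpha\omega$ is an edge. With upper indices for components, we obtain

$$\Phi_i^\alpha\Phi_j^\omega+\Phi_j^\alpha\Phi_i^\omega=0,\qquad i\not\sim j .\tag{11}$$

For each vertex $\alpha$ there is an index $i$ with $\Phi_i^\alpha\ne0$. By (11) with $\omega=\alpha$, all such indices belong to one class, which we assign to $\alpha$. If adjacent vertices $\alpha,\omega$ had different classes, we could choose $i,j$ so that the first term of (11) is nonzero and the second is zero. So the class is constant on each component of $G$.

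For $g\in K$, let $\Lambda$ be the diagonal matrix whose entry at $\alpha$ is $\mu_i(g)$, with $i$ in the class of $\alpha$. Then $\Lambda\Phi_i=\mu_i(g)\Phi_i$ for all $i$, and (10) gives $B=A\Lambda$. Thus $B$ lies in a space of dimension at most $\kappa$. Moreover $B$ determines $g$, since $\nabla g(x^*)=0$ by (9). Hence $\dim K\le\kappa$, and $N\ge m\ge2n+\nu-\kappa$. ∎

The numbers of linear minimizations are compared below. The entries of the last column are optimal.

| | Sloboda [4], $n$ rounds | one round, randomized |
|---|---|---|
| general matrix | $n(n+1)/2$ | $n(n+3)/2-1$ |
| 5-diagonal matrix, $n\ge3$ | $3n-3$ | $4n-4$ |
| 3-diagonal matrix | $2n-1$ | $3n-2$ |

## NUMERICAL EXAMPLE

We take the test problem of [4], in exact arithmetic. Here $n=10$, $a_{ii}=2$, $a_{ij}=1$ for $i\ne j$, and $b=(21,23,\dots,21,23)^T$.

The 55 minimizations in the coordinate directions give $\gamma_{ij}=1/2$ and, alternately, $\beta_i=10.5$ and $\beta_i=11.5$. For illustration take $\theta=0$, $\zeta=1$ in the nine links. Then $\Delta=1/2$ and $t=\beta_j-1/2$, so (4) gives $a_{jj}/a_{11}=1$. The system $(A/2)x=b/2$ is thus obtained in one round of 64 minimizations. Its solution is $(1,3,\dots,1,3)^T$.

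For arbitrary functions (1) in ten variables, (3) gives the following values.

| rounds $r$ | 1 | 2 | 5 | 7 | 10 |
|---|---|---|---|---|---|
| $N(10,r)$ | 64 | 63 | 60 | 58 | 55 |

By Theorem 2, the values for $7\le r\le10$ are attained deterministically.

## APPLICATIONS

a) Let $h$ be an unknown strictly increasing function. Linear minimizations give the same answers for $h(f(x))$ as for $f(x)$. Hence (3) and Theorems 2 and 4 also hold for such functions, to which quadratic interpolation of function values does not apply.

b) Suppose that there are $p\ge n$ processors, each performing one linear minimization per round. By Theorem 1 with $r=1$, the minimizer can be found with probability one in $\lceil(D_n-1)/p\rceil$ rounds. By (3), a method with $r\le n$ rounds must satisfy $pr\ge D_n-r$. Since $D_n/(p+1)\le n$, at least $D_n/(p+1)$ rounds are necessary. For the $n$ processors used in [4], the optimal number of rounds of a randomized method is therefore $n/2+O(1)$.

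All these results concern exact minimization in exact arithmetic; the effect of rounding errors is not studied here. For deterministic methods with $2\le r\le2\lfloor\log_2n\rfloor$ and $r<n$, our bounds differ by one. The exact deterministic cost of a single round, and the trade-off for sparse patterns with more than one round, are left open.

## Summary

For $1\le r\le n$, a randomized method with $r$ parallel rounds needs exactly $n(n+3)/2-r$ exact line searches to find the minimizer of every strictly convex quadratic function of $n$ variables with probability one. With fewer searches, its probability of success is arbitrarily small on suitable, possibly ill-conditioned, functions. Deterministic methods attain the same number for $r\ge2\lfloor\log_2n\rfloor+1$ and need at most one more search for $r\ge2$. For a known sparsity graph with $\nu$ edges and $\kappa$ components, the exact randomized cost of one round is $2n+\nu-\kappa$.
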